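# How well conditioned can a convergent metric be for Hermitian PSD fixed-rank constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Hermitian positive semi-definite matrices of rank $p$, the Bures–Wasserstein metric of the Burer–Monteiro method has a condition number of order $1/\sigma_p$, where $\sigma_p$ is the smallest positive eigenvalue. Other standard metrics have bounded condition numbers. We ask how well conditioned a metric can be if its gradient flow must converge locally to rank-deficient minimizers. For unitarily invariant metrics, a condition number $O(k(\sigma_p))$ is attainable exactly when $\int_0^1k=\infty$, so the Bures–Wasserstein metric is optimal up to logarithmic factors. Its convergence rate $1/t$ is also optimal among invariant semialgebraic metrics. Both obstructions disappear without invariance. For costs with condition number at most $\kappa$, the infimum of the attainable metric condition numbers is exactly $\kappa$. Above this threshold, a single cost-independent metric makes gradient descent with a constant step size converge locally linearly.

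**Keywords:** Riemannian optimization · fixed-rank positive semidefinite matrices · Burer–Monteiro · Bures–Wasserstein metric · rank-deficient minimizer · condition number

## 1 Introduction

### 1.1 Fixed-rank constraints with a rank-deficient minimizer

Let $\mathcal M=\mathcal H^{n,p}_+$ be the manifold of $n\times n$ Hermitian positive semi-definite (PSD) matrices of rank $p$, where $2\le p<n$. We study the problem

$$\operatorname{minimize}\ f(X)\quad\text{subject to}\quad X\in\mathcal M .$$

The rank $p$ is often chosen larger than the rank of the desired solution $\hat X$. Then $\hat X$ lies on the boundary of $\mathcal M$. An algorithm must drive the smallest positive eigenvalue $\sigma_p$ to zero without reaching the boundary at some other point.

### 1.2 Metrics and their condition numbers

Every Riemannian metric on $\mathcal M$ has the form $g_X(\xi,\zeta)=\langle S_X^{-1}\xi,\zeta\rangle$, where $S_X$ is a positive definite operator on $T_X\mathcal M$. Let $C_X$ and $D_X$ be the smallest and largest eigenvalues of $S_X$, and set

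$$\kappa_g(X)=D_X/C_X .$$

This is the condition number of the Riemannian Hessian of $\frac12\|\cdot-X\|^2$ at its minimizer. Throughout, a metric is fixed before the cost is given.

Zheng, Huang, Vandereycken and Zhang [1] compare three metrics through these quantities. With $P$ the projector onto the range of $X$, they are:

| Metric | $S_X\zeta$ | $\kappa_g$ |
|---|---|---|
| $g^1$, Bures–Wasserstein (Burer–Monteiro [2]) | $2(X\zeta+\zeta X)$ | $2\sigma_1/\sigma_p$ |
| $g^2$, the scaled quotient metric of [3] | $2(P\zeta+\zeta P)$ | $2$ |
| $g^3$, the embedded metric | $\zeta$ | $1$ |

The analysis and experiments in [1] favor $g^2$ and $g^3$ when $\hat X$ is rank deficient.

### 1.3 Main results: the trade-off between conditioning and convergence

Call a metric *reliable* if its gradient flow converges to every nondegenerate rank-deficient minimizer from all nearby initial points. Precise definitions are in Section 3. It turns out that $g^1$ is reliable, while $g^2$ and $g^3$ are not. This raises a question: **how small can the condition number of a reliable metric be?**

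The answer depends on whether the metric is invariant under $X\mapsto VXV^*$ for unitary $V$, as $g^1$, $g^2$ and $g^3$ are. Let $k$ be a nonincreasing function.

1. A reliable invariant metric with $\kappa_g=O(k(\sigma_p))$ exists if and only if $\int_0^1k=\infty$ (Theorem 4.1).
2. For a reliable invariant semialgebraic metric, no trajectory approaches a generic minimizer of rank $p-1$ at rate $o(1/t)$, once time is normalized by the stable step size (Theorem 4.2).
3. Without invariance, and for costs with condition number at most $\kappa$, a reliable metric with $\kappa_g\le K$ exists if $K>\kappa$ and does not exist if $K<\kappa$ (Theorem 5.1). In the first case gradient descent converges linearly (Theorem 5.4).
4. Without invariance, a metric that is reliable for all costs and has $\kappa_g=O(k(\sigma_p))$ exists if and only if $k$ is unbounded (Theorem 5.6).

### 1.4 Related work

Hessian spectra under particular metrics are compared in [1, 4, 5]. The sublinear convergence of overparameterized Burer–Monteiro gradient descent is analyzed in [6], and a lower bound for that method is proved in [7].

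Several remedies are known. Zhang, Fattahi and Zhang [8] obtain a local linear rate by damping $g^2$ in proportion to the current error, so their metric depends on the cost. They also observe erratic behavior without damping. Xu, Shen, Chi and Ma [9] combine fixed damping with small initialization. Davis, Drusvyatskiy and Jiang [10] use occasional long steps. Luo and Zhang [11] treat overparameterized embedded methods under a small restricted isometry constant.

Levin, Kileel and Boumal [12] exhibit convergence to nonstationary matrices of lower rank for a particular first-order method. Hou, Li and Zhang [13, Lemma 2.7] show that the $g^3$ flow of $\frac12\|X-\hat X\|^2$ keeps its rank for all finite times. We will see that arbitrarily small perturbations of this cost destroy that property.

On convex sets, it is known that metrics which blow up fast enough at the boundary keep gradient flows in the interior; see Alvarez, Bolte and Brahic [14] and Mertikopoulos and Sandholm [15]. The existence half of Theorem 4.1 is a matrix version of this idea, combined with Osgood's classical integral condition.

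### 1.5 Contributions

The low-rank works above analyze particular geometries. To our knowledge, ours are the first lower bounds that cover every metric, or every invariant metric, on $\mathcal M$. They show that the Burer–Monteiro slowdown is forced by invariance together with reliability.

We also obtain a local linear rate for any prescribed cost condition number, using a fixed metric and a constant step size. Along the iterates, the ratio $\|\nabla f\|/\sigma_p$ is provably bounded. A bound on this ratio is a hypothesis in [1, Assumption 7.2].

The negative results concern gradient flow and, in Remark 5.5, short gradient steps. They do not cover long steps, conjugate directions or rank adaptation, so they do not conflict with the experiments in [1].

### 1.6 Organization of the paper

Section 2 fixes notation. Section 3 defines reliability and gives a criterion for its failure. Invariant metrics are treated in Section 4 and general metrics in Section 5. Three auxiliary lemmas are proved in the appendix.

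## 2 Notation

Let $\mathcal H$ be the real vector space of $n\times n$ Hermitian matrices, with $\langle\xi,\zeta\rangle=\operatorname{tr}(\xi\zeta)$. Matrix norms are Frobenius norms. Costs $f:\mathcal H\to\mathbb R$ are smooth. Metrics are smooth on $\mathcal M$, with no assumption at its boundary.

For $X\in\mathcal M$, write $X=\sum_{i=1}^p\sigma_iP_i$ with $P_i=u_iu_i^*$ and $\sigma_1\ge\dots\ge\sigma_p>0$. The pseudoinverse of $X$ is $X^\dagger$. The orthogonal projection onto $T_X\mathcal M$ is $P^t_X\zeta=\zeta-(I-P)\zeta(I-P)$. We set

$$G=P^t_X\nabla f(X),\qquad\text{so that}\qquad \operatorname{grad}f(X)=S_XG .$$

Given $\hat X$, let $\hat Q$ be the projector onto its kernel, and put $E=X-\hat X$ and $e=E/\|E\|$.

A *trajectory* is a forward maximal solution $X:[0,T)\to\mathcal M$ of $\dot X=-\operatorname{grad}f(X)$. If a trajectory is bounded and $T<\infty$, then $\sigma_p\to0$ as $t\to T$.

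A *profile* is a continuous nonincreasing function $k:(0,\infty)\to[1,\infty)$. We write $\kappa_g=O(k)$ if $\kappa_g(X)/k(\sigma_p)$ is bounded on bounded subsets of $\mathcal M$.

For $K\ge1$, define

$$\theta_K=\arcsin\frac{K-1}{K+1},\qquad \alpha_K=\frac1{\sqrt{K+1}},\qquad \beta_K=\frac{\sqrt K}{\sqrt{K+1}} .$$

Then $\alpha_K^2+\beta_K^2=1$, and

$$1+(K-1)\alpha_K^2=\sqrt K\cos\theta_K,\qquad (K-1)\alpha_K\beta_K=\sqrt K\sin\theta_K. \tag{2.1}$$

We use the Kantorovich inequality in its angle form. If $S$ is positive definite with condition number at most $K$, then

$$\angle(S\zeta,\zeta)\le\theta_K\qquad\text{for all }\zeta\ne0. \tag{2.2}$$

## 3 Reliability and rank collapse

### 3.1 Admissible costs

Our nondegeneracy condition is [1, Assumption 7.1], together with a vanishing gradient at the minimizer.

**Definition 3.1.** A cost $f$ is *$\kappa$-admissible with minimizer $\hat X$* if $\hat X\succeq0$, $\operatorname{rank}\hat X<p$, $f(\hat X)=0$, $\nabla f(\hat X)=0$, and there are constants $0<A\le B\le\kappa A$ such that

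$$A\|\zeta\|^2\le\langle\nabla^2f(X)[\zeta],\zeta\rangle\le B\|\zeta\|^2$$

for all $X\in\mathcal M$ near $\hat X$ and all $\zeta\in T_X\mathcal M$.

**Definition 3.2.** A metric is *$\kappa$-reliable* if, for every $\kappa$-admissible cost, all trajectories starting sufficiently near $\hat X$ converge to $\hat X$ as $t\to T$. It is *reliable* if it is $\kappa$-reliable for every $\kappa$.

A metric *fails on open sets* for $(f,\hat X)$ if every neighborhood $\mathcal N$ of $\hat X$ contains a nonempty open subset of $\mathcal M$ whose trajectories converge to matrices of rank $p-1$ in $\mathcal N\setminus\{\hat X\}$.

Neither reliability nor $\kappa_g$ changes when $g$ is multiplied by a positive function. The next two lemmas are proved in Appendix A.

**Lemma 3.3.** *Let $f$ be $\kappa$-admissible. For $X\in\mathcal M$ near $\hat X$, we have $\sigma_p\le\|E\|$ and*

$$\tfrac A4\|E\|^2\le f(X)\le B\|E\|^2,\qquad \tfrac A2\|E\|\le\|G\|\le2B\|E\|,\qquad \|G\|^2\ge Af(X). \tag{3.1}$$

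*Moreover, $\angle(G,e)\le\theta_\kappa+o(1)$ as $X\to\hat X$. The point $\hat X$ is isolated among the solutions of $\nabla f(X)X=0$ in the closure of $\mathcal M$.*

By (3.1), a curve in $\mathcal M$ that starts near $\hat X$, and along which $f$ does not increase, stays within distance $2\sqrt\kappa\,\|E(0)\|$ of $\hat X$. We use this fact without further comment.

**Lemma 3.4.** *A metric is reliable if, for every smooth cost, every bounded trajectory satisfies*

$$\liminf_{t\to T}\|\nabla f(X)X\|=0. \tag{3.2}$$

### 3.2 A criterion for rank collapse

**Lemma 3.5.** *Let $X_*\succeq0$ have rank $p-1$, and let $k>0$ be continuous and integrable on $(0,1)$. Suppose that*

$$0<\|\operatorname{grad}f\|\le k(\sigma_p)\,\langle P_p,\operatorname{grad}f\rangle \tag{3.3}$$

*at all points of $\mathcal M$ near $X_*$. Then, for every neighborhood of $X_*$, all trajectories starting close enough to $X_*$ converge to a matrix of rank $p-1$ in that neighborhood.*

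*Proof.* Near $X_*$ the eigenvalue $\sigma_p$ is simple. Hence $\dot\sigma_p=-\langle P_p,\operatorname{grad}f\rangle<0$ and $\|\dot X\|\le-k(\sigma_p)\dot\sigma_p$. While (3.3) holds, the trajectory has length at most $\int_0^{\sigma_p(X(0))}k$, which tends to zero as $X(0)\to X_*$. The trajectory therefore stays near $X_*$ and converges. A limit in $\mathcal M$ would be a zero of $\operatorname{grad}f$, which (3.3) excludes. ∎

### 3.3 The PhaseLift problem

Rank collapse already occurs in one of the test problems of [1].

**Proposition 3.6.** *Let $f(X)=\frac12\sum_i(z_i^*Xz_i-|z_i^*x|^2)^2$ and $\hat X=xx^*$. If the vectors $z_i$ with $z_i^*x\neq0$ span $\mathbb C^n$, then $g^2$ and $g^3$ fail on open sets.*

*Proof.* Let $\Pi$ be the projector onto a $(p-1)$-dimensional subspace containing $x$. For $s>0$, the matrix $X_*=\hat X+s\Pi$ has rank $p-1$, and

$$\nabla f(X_*)=s\sum_i\|\Pi z_i\|^2z_iz_i^*\succ0 .$$

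For the two metrics, $S_XP_p$ equals $4P_p$ and $P_p$, respectively. Thus, near $X_*$, the quantity $\langle P_p,\operatorname{grad}f\rangle$ is bounded below by a positive constant, while $\operatorname{grad}f$ is bounded. Lemma 3.5 applies with constant $k$, and $s$ is arbitrarily small. ∎

## 4 Unitarily invariant metrics

### 4.1 The eigenvalue equations

Let $g$ be invariant, and let $X\in\mathcal M$ have distinct positive eigenvalues. Conjugation by each reflection $I-2P_i$ fixes $X$, so it commutes with $S_X$. The tangent vectors fixed by all these conjugations form the span of $P_1,\dots,P_p$. This span is therefore invariant under $S_X$. Define

$$a=\Big(\frac{\langle P_i,S_XP_j\rangle}{D_X}\Big)_{i,j=1}^p=\begin{bmatrix}a'&b\\ b^T&c\end{bmatrix},\qquad b\in\mathbb R^{p-1},\quad c\in\mathbb R .$$

The matrix $a$ depends only on the eigenvalues of $X$, and

$$\langle P_i,\operatorname{grad}f\rangle=D_X\sum_{j=1}^pa_{ij}\langle P_j,\nabla f\rangle. \tag{4.1}$$

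We have $\kappa_g^{-1}I\preceq a\preceq I$, and hence $a^2\preceq a$. It follows that

$$c\ge1/\kappa_g,\qquad |b|\le\sqrt c. \tag{4.2}$$

### 4.2 The threshold for the condition number

**Theorem 4.1.** *Let $k$ be a profile.*

1. *If $\int_0^1k<\infty$, then no invariant metric with $\kappa_g=O(k)$ is $\kappa$-reliable for any $\kappa>1$.*
2. *If $\int_0^1k=\infty$, then some invariant metric with $\kappa_g\le2k(\sigma_p)$ satisfies (3.2) and is therefore reliable. The metric $g^1$ also satisfies (3.2).*

In particular, a reliable invariant metric cannot have $\kappa_g=O(\sigma_p^{-1}|\log\sigma_p|^{-1-\varepsilon})$ as $\sigma_p\to0$, for any $\varepsilon>0$.

The difficulty in part 1 is the coupling vector $b$, which may be much larger than $c$ and may oscillate arbitrarily. We construct a cost whose derivatives in the first $p-1$ eigenvalues vanish along a unitary orbit. We then build a failing trajectory backwards from a point of that orbit.

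*Proof of part 1.* **Step 1: the cost.** Let $\hat u_1,\dots,\hat u_p$ be orthonormal, and let $\hat X=\sum_{i<p}\hat\sigma_i\hat u_i\hat u_i^*$ with $\hat\sigma_1>\dots>\hat\sigma_{p-1}>0$. After multiplying $k$ by a constant, we may assume $\kappa_g\le k(\sigma_p)$ near $\hat X$.

On a neighborhood of $\hat X$ in $\mathcal H$, the $p-1$ largest eigenvalues and their projectors are smooth. Define

$$x_i=\sigma_i-\hat\sigma_i\ \ (i<p),\qquad W=\sum_{i<p}\hat\sigma_iP_i-\hat X,\qquad Z=X-\sum_{i<p}\sigma_iP_i .$$

With $F=\hat u_1\hat u_p^*+\hat u_p\hat u_1^*$ and $\delta>0$, set

$$f=\tfrac12\big(|x|^2+\|W\|^2+\|Z\|^2\big)+\delta\langle F,W\rangle\operatorname{tr}Z$$

near $\hat X$, and extend $f$ smoothly to $\mathcal H$.

The functions $x$, $W$ and $Z$ vanish at $\hat X$. There, the differential of $x_i$ is $\zeta\mapsto\hat u_i^*\zeta\hat u_i$, and that of $Z$ is $\zeta\mapsto\hat Q\zeta\hat Q$. Since $E=\sum_{i<p}x_iP_i+W+Z$, the differential of $W$ is the orthogonal projection onto the remaining matrix entries. Thus

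$$\langle\nabla^2f(\hat X)[\zeta],\zeta\rangle=\|\zeta\|^2+2\delta\langle F,\zeta\rangle\langle\hat Q,\zeta\rangle ,$$

and $f$ is $\kappa$-admissible for small $\delta$.

On $\mathcal M$ we have $Z=\sigma_pP_p$, and $W$ depends only on the eigenvectors. Consequently,

$$\langle P_i,\nabla f\rangle=x_i\ \ (i<p),\qquad \langle P_p,\nabla f\rangle=\mu:=\sigma_p+\delta\langle F,W\rangle. \tag{4.3}$$

**Step 2: a region where the coupling is small.** Obtain $X_*$ from $\hat X$ by replacing $\hat u_1$ with $\cos\vartheta\,\hat u_1+\sin\vartheta\,\hat u_p$, for a small $\vartheta>0$. At $X_*$ we have $x=0$ and $\langle F,W\rangle=\hat\sigma_1\sin2\vartheta>0$.

Choose a small $d<\|X_*-\hat X\|$ and constants $m,L>0$ such that, when $X\in\mathcal M$ and $\|X-X_*\|\le d$, the positive eigenvalues are distinct, $\mu\ge m$ and $\|\nabla f\|\le L$. Let

$$\mathcal R=\Big\{X\in\mathcal M:\ \|X-X_*\|\le d,\ \ \sqrt{k(\sigma_p)}\,|x|\le m/2\Big\}.$$

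On $\mathcal R$, (4.2) gives $|x|\le\mu\sqrt c/2$. Therefore

$$b^Tx+c\mu\ge\tfrac12c\mu,\qquad |a'x+b\mu|\le\tfrac32\mu\sqrt c .$$

By (4.1) and (4.3), the integral curves of $\operatorname{grad}f$ in $\mathcal R$ can be parametrized by $\sigma=\sigma_p$. They satisfy

$$\frac{dX}{d\sigma}=\frac{\operatorname{grad}f}{\langle P_p,\operatorname{grad}f\rangle},\qquad \Big|\frac{dx}{d\sigma}\Big|\le3\sqrt{k(\sigma)},\qquad \Big\|\frac{dX}{d\sigma}\Big\|\le\frac{2L}{m}k(\sigma). \tag{4.4}$$

**Step 3: a trajectory ending at $X_*$.** Put $J(\sigma)=\int_0^\sigma k$. Choose $\sigma_0>0$ with

$$3J(\sigma_0)<m/2,\qquad \sigma_0+2LJ(\sigma_0)/m<d .$$

Fix a unit vector $u\in\ker X_*$. For $0<\varepsilon<\sigma_0$, solve the equation in (4.4) for increasing $\sigma$, starting from $X(\varepsilon)=X_*+\varepsilon uu^*$. While the solution lies in $\mathcal R$ and $\sigma\le\sigma_0$, the monotonicity of $k$ gives

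$$\sqrt{k(\sigma)}\,|x(\sigma)|\le3\sqrt{k(\sigma)}\int_\varepsilon^\sigma\sqrt k\le3J(\sigma)<m/2 .$$

Also $\|X(\sigma)-X_*\|\le\varepsilon+2LJ(\sigma)/m<d$. Both inequalities defining $\mathcal R$ remain strict, so the solution exists in $\mathcal R$ up to $\sigma_0$.

Let $\varepsilon\to0$. By (4.4) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution on $(0,\sigma_0]$. This solution satisfies $\|X(\sigma)-X_*\|\le2LJ(\sigma)/m$. Traversed with $\sigma$ decreasing, it is a reparametrized trajectory that converges to $X_*\ne\hat X$. Its initial point tends to $\hat X$ as $\vartheta\to0$, so $g$ is not $\kappa$-reliable. ∎

*Proof of part 2.* Let $\chi$ be a smooth probability density supported in $[1,2]$, and define $\phi$ by

$$\frac1{\phi(\sigma)}=\int k(s\sigma)\chi(s)\,ds .$$

Then $\phi$ is smooth and nondecreasing, and $k(2\sigma)\le1/\phi(\sigma)\le k(\sigma)$. In particular, $\phi\le1$ and $\int_0^1 1/\phi=\infty$. Set

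$$\phi(X)=\sum_{i=1}^p\phi(\sigma_i)P_i,\qquad S_X\zeta=\phi(X)\zeta+\zeta\phi(X).$$

This metric is invariant, and $\kappa_g=2\phi(\sigma_1)/\phi(\sigma_p)\le2k(\sigma_p)$.

Along a bounded trajectory, the function $\Phi=\sum_i\int_{\sigma_i}^1ds/\phi(s)$ has the bounded derivative

$$\dot\Phi=-\langle\phi(X)^\dagger,\dot X\rangle=2\langle P,\nabla f\rangle .$$

Since $\Phi\to\infty$ if $\sigma_p\to0$, we must have $T=\infty$. As $f$ is bounded along the trajectory,

$$-\dot f=2\sum_i\phi(\sigma_i)\|\nabla f(X)u_i\|^2$$

tends to zero along a sequence of times $t_j\to\infty$. Because $\phi$ is positive and nondecreasing, $\sigma_i\|\nabla f(X)u_i\|\to0$ along the same sequence for each $i$. This proves (3.2). The same argument with $\phi(\sigma)=2\sigma$ applies to $g^1$. ∎

### 4.3 The convergence rate at a rank-deficient minimizer

A metric is *semialgebraic* if $(X,\zeta)\mapsto g_X(\zeta,\zeta)$ is a semialgebraic function. This includes $g^1$, $g^2$ and $g^3$.

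Rescaling a metric changes the speed of its flow, so we measure time by

$$N(t)=\int_0^tD_{X(t')}\,dt' .$$

This counts gradient steps of the stable size $1/D_X$. For each $g^i$, it is comparable to $t$ near a nonzero minimizer.

**Theorem 4.2.** *Let $g$ be invariant and semialgebraic. Let $\hat X\succeq0$ have rank $p-1$, with positive eigenvalues outside the zero set of a certain nonzero polynomial depending on $g$. Then at least one of the following holds.*

1. *For every $\kappa>1$, the metric fails on open sets for a $\kappa$-admissible least-squares cost with minimizer $\hat X$.*
2. *For every cost with $\nabla f(\hat X)=0$, every trajectory converging to $\hat X$ satisfies $N(t)\to\infty$ and*
$$\limsup_{t\to T}N(t)\,\|X(t)-\hat X\|>0 .$$

The rate in part 2 is attained by $g^1$. For $f=\frac12\|E\|^2$ and a unit vector $u\in\ker\hat X$, the curve $\hat X+\sigma(t)uu^*$ with $\dot\sigma=-4\sigma^2$ is a trajectory.

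We need the following form of the Newton polygon argument, proved in Appendix A.

**Lemma 4.3.** *Let $\psi$ be continuous and semialgebraic on $\{\sigma_1>\dots>\sigma_p>0\}$. Let $\hat\sigma=(\hat\sigma_1>\dots>\hat\sigma_{p-1}>0)$ lie outside the zero set of a certain nonzero polynomial. Then either $\psi$ vanishes near $(\hat\sigma,0)$, or $\psi/\sigma_p^q$ has a finite nonzero limit at $(\hat\sigma,0)$ for some rational $q$.*

*Proof of Theorem 4.2.* Apply the lemma to $c$ and to the entries of $b$, and let $q$ be the smallest exponent that occurs. As $X\to\hat X$,

$$(b,c)=\sigma_p^q\big((b_0,c_0)+o(1)\big),\qquad (b_0,c_0)\ne0,\quad c_0\ge0. \tag{4.5}$$

Suppose first that $q<1$. Choose a unit vector $y\in\mathbb R^{p-1}$ with $b_0^Ty=|b_0|$. With $\hat u_i$ the eigenvectors of $\hat X$, put $\Delta=\sum_{i<p}y_i\hat u_i\hat u_i^*$ and

$$f=\tfrac12\|E\|^2+\tfrac\delta2\langle\Delta+\hat Q,E\rangle^2 .$$

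This cost is $\kappa$-admissible for small $\delta>0$. At $X_*=\hat X+s\Delta$, with $s>0$ small, its gradient is $s((1+\delta)\Delta+\delta\hat Q)$. As $X\to X_*$, the vector $(\langle P_j,\nabla f\rangle)_{j\le p}$ therefore tends to $s((1+\delta)y,\delta)$. The inner product of this limit with $(b_0,c_0)$ is

$$s\big((1+\delta)|b_0|+\delta c_0\big)>0 .$$

For each sufficiently small $s$, (4.1) and (4.5) now show that $\langle P_p,\operatorname{grad}f\rangle$ is at least a positive multiple of $D_X\sigma_p^q$ near $X_*$. Also $\|\operatorname{grad}f\|\le D_X\|\nabla f\|$. Lemma 3.5 applies with $k$ a multiple of $\sigma^{-q}$, which proves part 1.

Suppose now that $q\ge1$. By (4.1) and (4.5), there is a constant $L$ with

$$\Big|\frac{d\log\sigma_p}{dN}\Big|\le L\|E\|$$

near $\hat X$. Along a trajectory converging to $\hat X$ we have $\sigma_p\to0$, so $N\to\infty$. If $\|E\|\le1/(2LN)$ for all large $N$, integration bounds $\sigma_p$ below by a positive multiple of $N^{-1/2}$. This contradicts $\sigma_p\le\|E\|\le1/(2LN)$, and part 2 follows. ∎

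## 5 General metrics

### 5.1 The threshold for the condition number

**Theorem 5.1.** *Let $\kappa,K\ge1$.*

1. *Suppose that $K<\kappa$ and that $\kappa_g\le K$ near some $\hat X\succeq0$ of rank $p-1$. Then $g$ fails on open sets for a $\kappa$-admissible, strongly convex least-squares cost with minimizer $\hat X$.*
2. *Suppose that $K>\kappa$. Then there is a $\kappa$-reliable metric with $I\preceq S_X\preceq KI$ on $\mathcal M$. For every $\kappa$-admissible cost, its trajectories starting near $\hat X$ satisfy*
$$f(X(t))\le\exp\big(-\tfrac34At\big)f(X(0)),\qquad \frac{\|E(t)\|}{\sigma_p(t)}\le\Lambda:=L_0\frac{\|E(0)\|}{\sigma_p(0)}, \tag{5.1}$$
*where $L_0\geq 1$ depends only on $p$, $\kappa$ and $K$.*

Part 2 allows $\hat X$ to have any rank below $p$. It is proved in Section 5.2.

*Proof of part 1.* Choose $\lambda\in(K,\kappa)$. Put $\Delta=\hat X/\|\hat X\|$ and $M=\alpha_\lambda\Delta+\beta_\lambda\hat Q$, and let

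$$f=\tfrac12\|E\|^2+\tfrac{\lambda-1}2\langle M,E\rangle^2 .$$

Fix $s\ge0$, and let $X\to X_*=\hat X+s\Delta$ within $\mathcal M$. The tangent vector $X/\|X\|$ tends to $\Delta$. The projector $I-\sum_{i<p}P_i$ tends to $\hat Q$, and its tangent projection is $P_p$. Hence

$$P^t_X\Delta-\Delta\to0,\qquad P^t_X\hat Q-P_p\to0,\qquad \langle\Delta,P_p\rangle\to0. \tag{5.2}$$

For $s=0$ this gives $\|P^t_XM\|\to1$. The Hessian of $f$ restricted to $T_X\mathcal M$ has its eigenvalues in $[1,1+(\lambda-1)\|P^t_XM\|^2]$, so $f$ is $\kappa$-admissible.

For $s>0$, (2.1) gives

$$\nabla f(X_*)=s\sqrt\lambda\,\big(\cos\theta_\lambda\,\Delta+\sin\theta_\lambda\,\hat Q\big).$$

By (5.2), $G\neq0$ near $X_*$ and $\angle(G,P_p)\to\pi/2-\theta_\lambda$. By (2.2),

$$\angle(\operatorname{grad}f,P_p)\le\pi/2-(\theta_\lambda-\theta_K)+o(1). \tag{5.3}$$

Since $\theta_\lambda>\theta_K$, Lemma 3.5 applies with constant $k$. The parameter $s$ is arbitrarily small. ∎

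### 5.2 An oscillating metric

We measure proximity to the boundary by the smooth function $\ell$, and we write $\nu$ for the unit normal to its level sets:

$$\ell(X)=\log\operatorname{tr}X^\dagger,\qquad \nu=\frac{(X^\dagger)^2}{\|(X^\dagger)^2\|}=\sum_{i=1}^p\nu_iP_i .$$

These satisfy

$$1/\sigma_p\le\exp\ell\le p/\sigma_p,\qquad 0<\nu_i\le(\sigma_p/\sigma_i)^2. \tag{5.4}$$

Along any curve in $\mathcal M$, the derivative $\dot\ell$ is a negative multiple of $\langle\nu,\dot X\rangle$.

Given a smooth curve $\Gamma$ from $\mathbb R$ to the closed unit ball of $\mathcal H$, define

$$v=P^t_X\Gamma(\ell)-\langle\nu,\Gamma(\ell)\rangle\nu,\qquad w=\alpha_K\nu-\beta_Kv,\qquad S_X\zeta=\zeta+(K-1)\langle w,\zeta\rangle w. \tag{5.5}$$

This is a rank-one modification of $g^3$. Since $v\perp\nu$ and $\|v\|\le1$, we have $I\preceq S_X\preceq KI$. By (2.1),

$$-\langle\nu,\operatorname{grad}f\rangle=\sqrt K\,\big(\sin\theta_K\langle v,G\rangle-\cos\theta_K\langle\nu,G\rangle\big). \tag{5.6}$$

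The idea is that each level set of $\ell$ repels the trajectories whose error direction $e$ is close to $\Gamma(\ell)$. We let $\Gamma$ sweep rapidly through all directions. A trajectory can then approach the boundary prematurely only by turning often, and each turn forces a decrease in $f$.

Assume $K>\kappa$, and set

$$\gamma=\sin(\theta_K-\theta_\kappa),\qquad \varepsilon=\frac\gamma{8p},\qquad h=\frac\varepsilon{16K\kappa}.$$

Choose $\Gamma$ with period $h$, so that every unit vector of $\mathcal H$ is within $\varepsilon/2$ of its range. The resulting metric does not depend on $f$ or $\hat X$. For the rest of this subsection, $f$ is $\kappa$-admissible.

**Lemma 5.2.** *If $X\in\mathcal M$ is sufficiently near $\hat X$, $\sigma_p\le\varepsilon\|E\|$ and $\|\Gamma(\ell)-e\|\le\varepsilon$, then*

$$-\langle\nu,\operatorname{grad}f\rangle\ge\tfrac\gamma2\|G\| .$$

*Proof.* By (5.4), $0\le\langle\nu,X\rangle\le p\sigma_p$. Since $\hat X=\hat X\hat X^\dagger\hat X$ and $\|\hat Xu_i\|\le\sigma_i+\|E\|$, we also have

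$$0\le\langle\nu,\hat X\rangle\le\|\hat X^\dagger\|\sum_i\frac{\sigma_p^2}{\sigma_i^2}(\sigma_i+\|E\|)^2\le4p\|\hat X^\dagger\|\,\|E\|^2 .$$

Thus $|\langle\nu,e\rangle|\le p\varepsilon+o(1)$ and $|\langle\nu,\Gamma(\ell)\rangle|\le(p+1)\varepsilon+o(1)$.

Let $\varphi=\angle(G,e)$. Splitting $G$ into components parallel and orthogonal to $e$ gives

$$\frac{\langle\nu,G\rangle}{\|G\|}\le\sin\varphi+p\varepsilon+o(1).$$

The definition of $v$ gives

$$\frac{\langle v,G\rangle}{\|G\|}\ge\cos\varphi-(p+2)\varepsilon-o(1).$$

By Lemma 3.3, $\varphi\le\theta_\kappa+o(1)$. The bracket in (5.6), divided by $\|G\|$, is therefore at least

$$\sin(\theta_K-\varphi)-(2p+2)\varepsilon-o(1)\ge\tfrac58\gamma-o(1).$$

This exceeds $\gamma/2$ near $\hat X$. ∎

To cover gradient descent as well, call a continuous piecewise $C^1$ curve in $\mathcal M$ an *approximate trajectory* if its one-sided derivatives satisfy

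$$\|\dot X+\operatorname{grad}f(X)\|\le\tfrac\gamma4\|G\|. \tag{5.7}$$

**Lemma 5.3.** *Every approximate trajectory starting sufficiently near $\hat X$ satisfies (5.1), with $L_0=3p\sqrt\kappa/\varepsilon$.*

*Proof.* From (5.7) we obtain $-\dot f\ge\frac34\|G\|^2$ and $\|\dot X\|\le\frac54K\|G\|$. The curve therefore stays near $\hat X$, and (3.1) gives the first inequality in (5.1). It also gives

$$-\frac d{dt}\log f\ge\frac3{10K\kappa}\frac{\|\dot X\|}{\|E\|}\ge\frac{\|\dot e\|}{4K\kappa}. \tag{5.8}$$

Consider an interval $[t_1,t_2]$ on which $\sigma_p\le\varepsilon\|E\|$, and suppose that $\ell(t_2)\ge\ell(t_1)+h$. Choose a level $l\in(\ell(t_1),\ell(t_1)+h]$ with $\|\Gamma(l)-e(t_1)\|\le\varepsilon/2$. Let $t$ be the first time after $t_1$ at which $\ell=l$.

The left derivative of $\ell$ at $t$ is nonnegative. If $\|\Gamma(l)-e(t)\|\le\varepsilon$, Lemma 5.2 and (5.7) would make it negative. Hence $\|e(t)-e(t_1)\|>\varepsilon/2$. By (5.8), $\log f$ decreases on $[t_1,t_2]$ by at least $\varepsilon/(8K\kappa)=2h$.

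Now let $[t_1,t_2]$ be any interval on which $\sigma_p\le\varepsilon\|E\|$. Apply the preceding estimate between the successive first hitting times of the levels $\ell(t_1)+jh$. Each full increase of $\ell$ by $h$ is offset by a decrease of at least $h$ in $\frac12\log f$. Thus $\Psi=\ell+\frac12\log f$ satisfies

$$\Psi(t_2)\le\Psi(t_1)+h. \tag{5.9}$$

Write $\varrho=\|E\|/\sigma_p\ge1$. By (3.1) and (5.4),

$$\tfrac12\sqrt A\,\varrho\le\exp\Psi\le p\sqrt B\,\varrho .$$

If $\varrho(t_2)\le1/\varepsilon$, there is nothing to prove. Otherwise, let $t_1$ be the last earlier time with $\varrho=1/\varepsilon$, or $t_1=0$ if there is none. Then (5.9) gives

$$\varrho(t_2)\le2p\sqrt\kappa\,\exp(h)\max\{1/\varepsilon,\varrho(0)\}\le L_0\,\varrho(0). \qquad ∎$$

*Proof of Theorem 5.1, part 2.* Lemma 5.3 gives (5.1) for exact trajectories. If $T=\infty$, then $f\to0$, and so $X\to\hat X$. If $T<\infty$, then $\sigma_p\to0$, and $\|E\|\le\Lambda\sigma_p$ again gives $X\to\hat X$. ∎

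### 5.3 Riemannian gradient descent

We use the factor retraction of [1, Section 4.5], with the horizontal lift shared by $g^2$ and $g^3$. For $X=YY^*$ and $\xi\in T_X\mathcal M$, this lift is $\bar\xi=(I-\frac12P)\xi Y(Y^*Y)^{-1}$, and

$$R_X(\xi)=(Y+\bar\xi)(Y+\bar\xi)^*=X+\xi+(I-\tfrac12P)\,\xi X^\dagger\xi\,(I-\tfrac12P).$$

In particular,

$$\Big\|\frac d{dt}R_X(t\xi)-\xi\Big\|\le\frac{2t\|\xi\|^2}{\sigma_p}\qquad(t\geq0). \tag{5.10}$$

**Theorem 5.4.** *Let $K>\kappa$, let $g$ be the metric of Section 5.2, and let $f$ be $\kappa$-admissible. There is a $\tau_0>0$, depending only on $f$, $\hat X$ and $g$, with the following property. Let $X_0\in\mathcal M$ be sufficiently near $\hat X$, and set $\Lambda=L_0\|X_0-\hat X\|/\sigma_p(X_0)$. For $0<\tau\le\tau_0/\Lambda$, the iterates*

$$X_{j+1}=R_{X_j}\big(-\tau\operatorname{grad}f(X_j)\big)$$

*remain in $\mathcal M$ and satisfy*

$$f(X_j)\le\exp\big(-\tfrac34A\tau j\big)f(X_0),\qquad \|X_j-\hat X\|\le\Lambda\,\sigma_p(X_j).$$

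*Proof.* Put $\xi_j=-\operatorname{grad}f(X_j)$, and let $G_j$ and $E_j$ be the values of $G$ and $E$ at $X_j$. Interpolate the iterates by $X(j\tau+t)=R_{X_j}(t\xi_j)$ for $0\le t\le\tau$. We show by induction that this curve is an approximate trajectory. The implied constants below are independent of $j$, $X_0$ and $\tau$.

Suppose that (5.7) holds up to time $j\tau$. Lemma 5.3 and (3.1) give

$$\tau\|\xi_j\|\le\tau K\|G_j\|\le2KB\tau_0\,\sigma_p(X_j).$$

For small $\tau_0$, (5.10) shows that the next arc satisfies

$$\sigma_p\ge\tfrac12\sigma_p(X_j),\qquad \|E\|\le2\|E_j\|,\qquad \|\dot X-\xi_j\|=O(\tau_0)\|G_j\| .$$

In unit tangent directions, $X^\dagger$ has derivative $O(\sigma_p^{-2})$, and $P$, $\nu$ and $\ell$ have derivatives $O(\sigma_p^{-1})$. Since $\Gamma'$ is bounded, the operators $P^t_X$ and $S_XP^t_X$ also have derivatives $O(\sigma_p^{-1})$.

On the arc we have $\|\nabla f\|/\sigma_p=O(\Lambda)$, and $\Lambda\ge1$. Hence both $G$ and $\operatorname{grad}f$ change along it by $O(\Lambda\tau)\|G_j\|=O(\tau_0)\|G_j\|$. For sufficiently small $\tau_0$, this proves (5.7) on the arc. The theorem follows from Lemma 5.3. ∎

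**Remark 5.5.** The steps in Theorem 5.4 have length $O(\tau_0)\sigma_p$. The lower bound in Theorem 5.1 also holds for sufficiently short steps of this kind.

Indeed, (5.3) gives $\langle P_p,\operatorname{grad}f\rangle\ge\gamma'\|\operatorname{grad}f\|$ near $X_*$, for some $\gamma'>0$. Consider gradient steps of length at most $\eta\sigma_p$. Along each retraction arc, the direction of motion changes by $O(\eta)$, by (5.10). So does $P_p$, whose spectral gap is at least $\sigma_p$. For small $\eta$ we obtain $\dot\sigma_p\le-\frac{\gamma'}2\|\dot X\|$. The whole interpolated path then has length at most $2\sigma_p(X_0)/\gamma'$, so iterates started near $X_*$ stay away from $\hat X$.

### 5.4 One metric for all costs

**Theorem 5.6.** *Let $k$ be a profile. A reliable metric with $\kappa_g=O(k)$ exists if and only if $k$ is unbounded. In that case, the metric can be chosen to satisfy $\kappa_g\le k(\sigma_p)$ and the global property (3.2).*

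*Proof.* If $k$ is bounded, part 1 of Theorem 5.1 excludes reliability.

Suppose that $k$ is unbounded. Choose a smooth nondecreasing function $K:\mathbb R\to[1,\infty)$ such that $K(l)\to\infty$ as $l\to\infty$ and

$$K(l)\le\min\big\{k(p\exp(-l)),\ \max\{1,l\}\big\}.$$

Choose $\Gamma$ so that every unit vector is within $1/j$ of $\Gamma((j,j+1])$, for each integer $j\ge1$. Define the metric by (5.5) with $K=K(\ell(X))$. Then (5.6) still holds, and (5.4) gives $\kappa_g\le k(\sigma_p)$.

Suppose that a bounded trajectory violates (3.2). After discarding an initial segment, $\|\nabla f(X)X\|$ is bounded away from zero. Since $GX=\nabla f(X)X$, so is $\|G\|$. Now $-\dot f\ge\|G\|^2$ forces $T<\infty$, and hence $\ell\to\infty$.

Put $Z=\nabla f(X)X+X\nabla f(X)\in T_X\mathcal M$. We have

$$\langle Z,G\rangle=2\operatorname{tr}\big(\nabla f(X)X\nabla f(X)\big)\ge2\|\nabla f(X)X\|^2/\sigma_1 .$$

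Both $Z$ and $G$ are bounded, so $\|Z\|$ is bounded away from zero. For $z=Z/\|Z\|$, there are therefore constants $m,L>0$ with

$$\langle z,G\rangle\ge m,\qquad \|\dot z\|\le L\|\dot X\| .$$

Also $\langle\nu,z\rangle\to0$, because $\|\nu X\|\le\sqrt p\,\sigma_p$.

It follows that there is an $\varepsilon_1>0$ such that $\langle v,G\rangle\ge m/2$ whenever $\ell$ is large and $\|\Gamma(\ell)-z\|\le\varepsilon_1$. Since $\theta_{K(\ell)}\to\pi/2$, (5.6) gives $\dot\ell<0$ at such points once $\ell$ is large enough.

Let $t_j$ be the first time at which $\ell=j$. For large $j$, choose $l\in(j,j+1]$ with $\|\Gamma(l)-z(t_j)\|\le\varepsilon_1/2$. When the trajectory first reaches the level $l$, we have $\dot\ell\ge0$. By that time, $z$ must have moved by at least $\varepsilon_1/2$. The trajectory therefore has length at least $\varepsilon_1/(2L)$ on $[t_j,t_{j+1}]$.

On this interval $K\le j+1$, so

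$$-\dot f\ge\|G\|^2\ge\frac{m\|\dot X\|}{j+1}.$$

Thus $f$ decreases by at least $m\varepsilon_1/(2L(j+1))$ on $[t_j,t_{j+1}]$. These decrements have an infinite sum, which is impossible on a bounded trajectory. Hence (3.2) holds, and Lemma 3.4 gives reliability. ∎

## 6 Conclusion

Among unitarily invariant metrics whose gradient flows reach rank-deficient minimizers, the Bures–Wasserstein metric has the best possible condition number up to logarithmic factors. Among the semialgebraic ones, its rate $1/t$ cannot be improved. The better conditioning of $g^2$ and $g^3$ therefore necessarily comes with rank collapse. Without invariance, the threshold drops to the condition number of the cost, and a fixed metric gives linear convergence.

The oscillating metric establishes this threshold but is not a practical method: its curve $\Gamma$ has length exponential in $n^2$, and the step size in Theorem 5.4 depends on it. We have not decided the borderline case $K=\kappa$. For invariant metrics that are not semialgebraic, Theorem 4.1 provides failing trajectories, but not necessarily an open set of them.

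## Appendix A: Proof of lemmas

### A.1 Proof of Lemma 3.3

The bound $\sigma_p\le\|E\|$ is Weyl's inequality. For any $X$ in the closure of $\mathcal M$, let $Q$ be the projector onto its kernel. Then $Q\hat X=-QE$, so

$$QEQ=-Q\hat X\hat X^\dagger\hat XQ=-QE\hat X^\dagger EQ=O(\|E\|^2). \tag{A.1}$$

For $X\in\mathcal M$, the vector $\zeta=P^t_XE$ therefore equals $E+O(\|E\|^2)$. Let $H$ be the compression of $\nabla^2f(X)$ to $T_X\mathcal M$. Its spectrum lies in $[A,B]$, and Taylor's formula gives

$$G=H\zeta+O(\|E\|^2),\qquad f(X)=\tfrac12\langle H\zeta,\zeta\rangle+O(\|E\|^3).$$

Together with $\|H\zeta\|^2\ge A\langle H\zeta,\zeta\rangle$, these expansions prove (3.1). The angle bound follows from (2.2).

We also obtain $\langle\nabla f(X),E\rangle\ge\frac A2\|E\|^2$ near $\hat X$ on $\mathcal M$, and by continuity on its closure. If $\nabla f(X)X=0$, then $\nabla f(X)=Q\nabla f(X)Q$, and (A.1) gives $\langle\nabla f(X),E\rangle=O(\|E\|^3)$. Near $\hat X$, this forces $E=0$. ∎

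### A.2 Proof of Lemma 3.4

A trajectory starting near $\hat X$ stays near $\hat X$. By (3.2), it has an accumulation point satisfying $\nabla f(X)X=0$. By Lemma 3.3, this point is $\hat X$. Since $f$ is nonincreasing along the trajectory, $f\to0$, and (3.1) gives $X\to\hat X$. ∎

### A.3 Proof of Lemma 4.3

A semialgebraic function satisfies a nontrivial polynomial equation [16, Chapter 2]. Write this equation as

$$\sum_{j\in\mathcal J}\sigma_p^{m_j}\pi_j(\sigma)\,\psi(\sigma)^j=0 ,$$

where $\mathcal J$ is finite and nonempty, and no polynomial $\pi_j$ vanishes identically on $\{\sigma_p=0\}$. Take $\hat\sigma$ with $\prod_j\pi_j(\hat\sigma,0)\ne0$.

Near $(\hat\sigma,0)$, wherever $\psi\neq0$, the two largest terms of the sum have comparable absolute values. Hence $L^{-1}\sigma_p^q\le|\psi|\le L\sigma_p^q$ for a fixed constant $L$ and one of finitely many rational numbers $q$.

On a small half-ball centered at $(\hat\sigma,0)$, these alternatives and the alternative $\psi=0$ define finitely many disjoint, relatively closed sets. By connectedness, one alternative holds throughout.

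If that alternative is not $\psi=0$, every cluster value of $\psi/\sigma_p^q$ at $(\hat\sigma,0)$ is a nonzero root of $\sum\pi_j(\hat\sigma,0)y^j$. Here the sum runs over the indices $j$ that minimize $m_j+qj$. The cluster set is thus finite. It is also connected, being a nested intersection of compact intervals. It is therefore a single point. ∎
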